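\documentclass{article}
\usepackage{times,a4wide,amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\stat}{stat}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\err}{err}

\title{Auto rate-tuning of (stochastic) subgradient descent\\ on normalized ReLU networks}
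\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic subgradient descent (SGD) with momentum on nonsmooth scale-invariant networks, such as ReLU networks with batch normalization. \citet{ALL} proved that, for smooth losses, SGD approaches stationarity whatever the learning rate of the normalized weights. They left open the cases of ReLU activations and of momentum. We show that the phenomenon holds in both. For any depth, learning rate and momentum, the normalized iterates approach the critical set, on average, at a polynomial rate whose exponent depends on the network. If the stochastic gradients do not vanish, so does the last iterate. We recover the rate $T^{-1/4}$ of the smooth theory, up to logarithms, for smooth losses with momentum and, under the same non-vanishing condition, for networks with one ReLU layer. The main tool is a discrete chain rule for conservative fields, which allows the neurons to have effective step-sizes of unrelated orders.
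\end{abstract}

\section{Introduction}

Normalization layers make the training of deep networks much less sensitive to the learning rate. The usual explanation, due to \citet{IS}, is \emph{scale invariance}. The loss $\cL$ does not change when the weight vector $w^i$ of a normalized neuron is multiplied by a positive number. Its gradient is then orthogonal to $w^i$ and proportional to $1/\norm{w^i}$. Each step increases $\norm{w^i}$, so under a fixed learning rate $\gamma$ the direction $u^i=w^i/\norm{w^i}$ moves with a decreasing effective step-size $\gamma/\norm{w^i}^2$.

\citet{ALL} called this \emph{auto rate-tuning} and turned it into a theorem. For any number of scale-invariant groups and any learning rate on them, the normalized iterates of SGD satisfy
\begin{equation}\label{eq:ALL}
\min_{k<T}\E\norm{\nabla\cL(u_k)}^2=O(\log T/\sqrt T)\,.
\end{equation}
Their proof requires bounded Hessians, and thus excludes ReLU networks. They conclude by asking for similar results for nonsmooth losses, and for other methods such as SGD with momentum. To our knowledge, both questions have remained open.

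Our starting point is an idea from a different problem. In their study of margin maximization, \citet{SS} treat the normalized iterates of constant-step SGD on a network of positive homogeneity degree as an Euler scheme for a conservative field on the sphere, with small steps supplied by the dynamics itself. No smoothness is needed. A scale-invariant loss is homogeneous of degree zero, so it is natural to try the same approach. However, there is now one sphere per neuron, each with its own random step-size. The ratios of these step-sizes need not be bounded, and some step-sizes need not vanish. There is therefore no single limiting flow.

\paragraph{Main contributions} We keep the Euler interpretation, and replace the passage to a flow by a direct estimate on the discrete path.
\begin{enumerate}
\item We prove a discrete chain rule (Proposition~\ref{prop:chain}). Any bounded sequence can be cut into few windows so that the variation of $\cL$ on each window is predicted by any subgradient met in it, with a total error that is small compared to the length of the sequence. Scale invariance bounds this length by $O(\sqrt{T\log T})$, whatever the effective step-sizes are.
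\item We deduce auto rate-tuning, at a polynomial rate, for nonsmooth networks of any depth trained with momentum (Theorem~\ref{thm:main}). For batch-normalized ReLU networks with weight decay on the scale and shift parameters, this requires no assumption on the trajectory. Theorem~\ref{thm:last} treats the last iterate.
\item We recover the rate \eqref{eq:ALL}, with momentum, for smooth losses. Up to logarithms, we also recover it for networks with one ReLU layer and non-vanishing stochastic gradients (Theorem~\ref{thm:sharp}).
\end{enumerate}
For deep ReLU networks our exponent depends on the number of parameters. We do not prove \eqref{eq:ALL} in that case.

\paragraph{Organization of the paper} Section~\ref{sec:rw} discusses earlier work and Section~\ref{sec:prelim} collects the tools that we use. The setting is described in Section~\ref{sec:setting}, the results are stated in Section~\ref{sec:main}, and the chain rule is proved in Section~\ref{sec:chain}. The appendices contain the remaining proofs.

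\section{Related works}\label{sec:rw}

We go from smooth to nonsmooth objectives, and then from asymptotic to quantitative guarantees.

\paragraph{Smooth scale-invariant losses} The effective step-size was identified by \citet{Hoffer}, and it motivated the adaptive method of \citet{WWB}. The closest work to ours is \citet{ALL}. We use their framework and their observation that the squared steps on the sphere sum to $O(\log T)$. That the norms still increase under momentum was noted there and studied by \citet{LA}. \citet{LBZRK} analyze SGD with weight decay. For several groups, they assume smoothness and a lower bound on the second moment of the stochastic gradients. \citet{Kodryan} describe how the effective step-sizes of different groups interact.

\paragraph{Nonsmooth stochastic approximation} With a common vanishing step-size, convergence to critical points follows from the theory of \citet{BHS}; see \citet{DDKL,BP}, and \citet{Le} for momentum. \citet{SS} obtain such a step-size from homogeneity. The idea of averaging subgradients over windows to cancel their oscillations appears in \citet{BPR}. These works give no rate of convergence to the critical set.

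\paragraph{Nonsmooth rates} Dimension-free rates are known for methods with tuned parameters and added randomization \citep{Zhang,CMO}. For the plain subgradient method, \citet{LS} introduced Lipschitz stratifications and the idea of following the iterates from stratum to stratum. \citet{CS} then proved the rate $T^{-2/(3R+8)}$ for the mean squared Riemannian gradient on nearby strata, where $R$ is at most the dimension. Both works consider a deterministic method with one small, prescribed step-size, and compare the orthogonal projection of the iterates on a stratum with a gradient descent. This comparison is lost when the groups have unrelated step-sizes. We rely on the stratification theorem of \citet{CS}, and we borrow from both papers the use of neighborhoods whose widths decrease with the dimension of the stratum.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Definable functions.} We write \emph{definable} for globally subanalytic \citep{DM}. Semialgebraic maps are definable, and so are analytic functions restricted to compact boxes. The class is stable under composition and first-order definitions. We will use the \L{}ojasiewicz inequality \citep[Theorem~6.4]{BM}: if $\varphi,\psi\ge0$ are continuous and definable on a compact set and $\varphi$ vanishes wherever $\psi$ does, then $\varphi\le C\psi^\kappa$ for some $C>0$ and $\kappa\in(0,1]$.

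\paragraph{Conservative fields.} The following notion describes what backpropagation computes.

\begin{definition}[\citealp{BP}]
Let $f$ be locally Lipschitz on an open set $\Omega\subset\R^d$. A locally bounded map $D:\Omega\rightrightarrows\R^d$ with closed graph and nonempty values is a \emph{conservative field} of $f$ if, along every absolutely continuous curve $x$ in $\Omega$ and for almost every $t$, we have $(f\circ x)'(t)=\ip{g}{\dot x(t)}$ for all $g\in D(x(t))$.
\end{definition}

Conservative fields obey the sum, product and chain rules, and they are stable under convex hulls. If $f$ and $D$ are definable, then $f$ takes finitely many values on $\{x:0\in D(x)\}$ \citep[Theorem~5]{BP}.

\paragraph{Stratifications.} The next statement is Theorem~1 of \citet{CS}, in the form for definable conservative fields given right after it. We set $\dist(y,\emptyset)=+\infty$.

\begin{proposition}[\citealp{CS}]\label{prop:strat}
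Let $f:\R^d\to\R$ be locally Lipschitz with a conservative field $D$, both definable, and let $K$ be a closed ball. There are $C>0$ and a finite partition of $K$ into $C^2$ manifolds, called strata, with the following properties. Let $X_j$ be the union of the strata of dimension at most $j$, with $X_{-1}=\emptyset$. For every stratum $X$ of dimension $j$:
\begin{enumerate}[label=\roman*)]
\item $f_{|X}$ is $C^2$, and any $y,y'\in X$ are joined in $X$ by a $C^1$ path of length at most $C\norm{y-y'}$;
\item for all $y\in X$, $x\in K$ and $g\in D(x)$,
\[
\norm{P_yg-\nabla_Xf(y)}\le\frac{C\norm{x-y}}{\min(1,\dist(y,X_{j-1}))}\,,
\]
where $P_y$ is the projection on the tangent space of $X$ at $y$ and $\nabla_Xf$ is the Riemannian gradient.
\end{enumerate}
\end{proposition}

\section{Problem setting}\label{sec:setting}

The parameter is $w=(w^0,w^1,\dots,w^m)\in\R^d$. The groups $w^1,\dots,w^m$ are scale-invariant. The possibly empty group $w^0$ contains all other parameters. The loss $\cL$ is defined on $\Omega=\{w:w^i\ne0\text{ for }i\ge1\}$. We put
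\[
\rho^0=1,\qquad \rho^i=\norm{w^i}\quad(i\ge1),\qquad u^i=w^i/\rho^i\,.
\]
The normalized parameter $u$ belongs to $\cM=\{u:\norm{u^i}=1\text{ for }i\ge1\}$, and we write $\cM_B=\{u\in\cM:\norm{u^0}\le B\}$. Given $w_0\in\Omega$, a momentum $\beta\in[0,1)$, i.i.d.\ mini-batches $(\xi_k)$ and an oracle $\sv$, we consider
\begin{equation}\label{eq:sgd}\tag{SGD}
s^i_k=\beta s^i_{k-1}-\gamma^i_k\,\sv^i(w_k,\xi_{k+1}),\qquad w_{k+1}=w_k+s_k,\qquad s_{-1}=0\,.
\end{equation}
The learning rates are $\gamma_k^i=\gamma^i(k+1)^{-a_i}$, where $\gamma^i>0$ is arbitrary, $a_0=1/2$, and $a_i\in[0,1/2]$ for $i\ge1$. These are the decay exponents in the stochastic theorem of \citet{ALL}. The main case is a constant learning rate on the normalized groups. Full-batch descent is included.

\begin{assumption}\label{as:inv}
The loss is locally Lipschitz, satisfies $\cL(w)=\cL(u)$, and has a convex-valued conservative field $D$. The oracle is measurable, and is bounded on each $\cM_B$ uniformly in $\xi$. Moreover,
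\[
\sv^i(w,\xi)=\sv^i(u,\xi)/\rho^i\quad(i\ge0),\qquad \ip{\sv^i(u,\xi)}{u^i}=0\quad(i\ge1),\qquad g(u):=\E\,\sv(u,\xi_1)\in D(u)\,.
\]
\end{assumption}

\begin{assumption}\label{as:def}
The restrictions of $\cL$ and $D$ to every compact semialgebraic subset of $\Omega$ are definable.
\end{assumption}

We write $v_k=\sv(u_k,\xi_{k+1})$ and $g_k=g(u_k)$, and we introduce the events
\[
\cE_{B,T}=\Big[\max_{k\le T}\norm{w_k^0}\le B\Big],\qquad
\cE'=\Big[\sup_k\norm{w^0_k}<\infty\Big]\cap\bigcap_{i\ge1}\Big[\liminf_k\frac1k\sum_{j<k}\norm{v_j^i}^2>0\Big]\,.
\]
The critical set is $\cZ=\{u\in\cM:0\in D(u)\}$. Subgradients need not be small near a kink, so we measure stationarity in the sense of \citet{Goldstein}. For $u\in\cM$, let $D_r(u)=\conv\bigcup\{D(u'):u'\in\cM,\ \norm{u'-u}\le r\}$ and
\[
\stat(u)=\min\big(1,\ \inf\{r>0:\dist(0,D_r(u))\le r\}\big)\,.
\]
This function is $1$-Lipschitz. It vanishes exactly on $\cZ$, because $D$ is upper semicontinuous with compact convex values. If $D=\{\nabla\cL\}$ is locally Lipschitz, it is comparable to $\norm{\nabla\cL}$ on each $\cM_B$. Under Assumption~\ref{as:def} it is definable on $\cM_B$, so there are $C>0$ and $\kappa\in(0,1]$ such that
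\begin{equation}\label{eq:loja}
\min\big(1,\dist(u,\cZ\cap\cM_B)\big)\le C\stat(u)^\kappa\qquad(u\in\cM_B)\,.
\end{equation}
As it is evaluated at normalized parameters, it cannot become small merely because the weights grow.

\paragraph{On Assumptions~\ref{as:inv}--\ref{as:def}.} Both hold for batch-normalized ReLU networks trained by backpropagation on a finite dataset, with the scale-invariant form of batch normalization used by \citet{ALL}. We check this in Appendix~\ref{app:bn}.

\paragraph{On the event $\cE_{B,T}$.} It only concerns the parameters that are not scale-invariant, and it is certain when there are none. For the networks above with any positive weight decay on $w^0$, it is certain for all $T$ once $B$ is large enough (Appendix~\ref{app:bn}).

\paragraph{On the event $\cE'$.} It is not used in Theorem~\ref{thm:main}. By the law of large numbers for martingales, it holds almost surely if $(w^0_k)$ is bounded and each $\E\norm{\sv^i(u,\xi_1)}^2$ is bounded away from zero. This is the type of condition used by \citet{LBZRK}.

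\section{Main results}\label{sec:main}

From now on, $c$ and $C$ denote positive constants that may depend on the loss, the oracle, $B$, $\beta$, $w_0$ and the learning rates, but not on time. The effective step-sizes and their logarithmic decrements are
\[
\alpha_k^i=\frac{\gamma_k^i}{(1-\beta)(\rho_k^i)^2},\qquad
\lambda_k=\sum_{i=0}^m\log\frac{\alpha^i_k}{\alpha^i_{k+1}},\qquad
\Lambda(p,q)=\sum_{k=p-1}^{q-1}\lambda_k\,,
\]
with the conventions $\lambda_{-1}=0$ and $u_{-1}=u_0$. Let $A_k$ be the diagonal matrix equal to $\alpha_k^i$ on group $i$. We first describe the growth of the norms.

\begin{proposition}\label{prop:norm}
Under Assumption~\ref{as:inv}, each $(\rho^i_k)_k$ is nondecreasing. On $\cE_{B,T}$, with $T\ge2$,
\[
\alpha_k^i\ge\frac{c}{\sqrt{T\log T}}\quad(k\le T),\qquad \Lambda(0,T)\le C\log T,\qquad \norm{u_{k+1}-u_k}^2\le C\lambda_k\quad(k<T)\,.
\]
The logarithm in the first bound can be dropped if $a_i<1/2$ for all $i\ge1$. On $\cE'$, we also have $\alpha^i_k=O(k^{-1/2})$ and $\lambda_k=O(1/k)$, with random constants.
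\end{proposition}

Next, we write the normalized iterates as an Euler scheme, in the spirit of \citet{SS}. Both propositions are proved in Appendix~\ref{app:norm}.

\begin{proposition}\label{prop:euler}
Under Assumption~\ref{as:inv}, on $\cE_{B,T}$ and for $k<T$,
\begin{equation}\label{eq:onestep}
(1-\beta)A_kv_k=-(u_{k+1}-u_k)+\beta(u_k-u_{k-1})+O(\lambda_k+\lambda_{k-1})\,.
\end{equation}
Moreover, for $p<q\le T$ and $\Lambda=\Lambda(p,q)$,
\begin{equation}\label{eq:window}
\Big\lVert u_q-u_p+A_q\sum_{k=p}^{q-1}v_k\Big\rVert\le C\sqrt\Lambda+C\Lambda\Big(1+\sum_{k=p}^{q-1}\norm{u_{k+1}-u_k}\Big)\,.
\end{equation}
\end{proposition}

Equation~\eqref{eq:window} says that, over any window, the displacement is essentially a descent direction for the averaged subgradient. This is true however badly conditioned $A_q$ is. It remains to find windows on which the averaged subgradient predicts the variation of the loss. For a sequence $(x_k)$ and an integer window $W=[p,q]$, define
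\[
\len(W)=\sum_{k=p}^{q-1}\norm{x_{k+1}-x_k},\qquad
\err(W)=\max_{p\le k<q}\ \max_{g\in D(x_k)}\big|f(x_q)-f(x_p)-\ip{g}{x_q-x_p}\big|\,.
\]
By a \emph{subdivision} of a window we mean consecutive windows that cover it and share only their endpoints.

\begin{proposition}[Discrete chain rule]\label{prop:chain}
Let $f,D,K$ be as in Proposition~\ref{prop:strat}. There are $C,\varepsilon_0>0$ such that the following holds for all $\varepsilon\in(0,\varepsilon_0]$, all sequences in $K$ and all windows $I$. There is a subdivision of $I$ into at most $C(1+\len(I)/\varepsilon^{2d+1})$ windows, consisting of single steps and of a family $\mathcal W$ such that
\[
\max_{W\in\mathcal W}\len(W)\le\varepsilon,\qquad \sum_{W\in\mathcal W}\err(W)\le C\varepsilon\,(\varepsilon+\len(I))\,.
\]
\end{proposition}

By Proposition~\ref{prop:norm}, the length of $(u_k)_{k\le T}$ is at most $C\sqrt{T\log T}$, while the slowest group accumulates a total step-size of at least $c\sqrt{T/\log T}$. These two quantities have the same order up to a logarithm. A relative error $\varepsilon$ in the chain rule therefore costs only about $\varepsilon$ in mean squared stationarity. This leads to our main result, which is proved in Appendix~\ref{app:main}.

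\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:inv}--\ref{as:def} hold and let $B>0$. There are $C,\theta>0$ such that, for every $T\ge2$, on $\cE_{B,T}$ and outside an event of probability at most $T^{-2}$,
\[
\frac1T\sum_{k<T}\stat(u_k)^2\le\frac{C\log^2T}{T^{1/(4d+6)}},\qquad
\frac1T\sum_{k<T}\min\big(1,\dist(u_k,\cZ)\big)\le\frac{C}{T^{\theta}}\,.
\]
\end{theorem}

By the Borel--Cantelli lemma, both bounds hold almost surely for all large $T$ on $\bigcap_T\cE_{B,T}$. On $\cE'$, the average over time can be removed (Appendix~\ref{app:last}).

\begin{theorem}\label{thm:last}
Under Assumptions~\ref{as:inv}--\ref{as:def}, almost surely on $\cE'$, there are $\cL^*\in\cL(\cZ)$ and $\theta>0$ such that
\[
|\cL(u_k)-\cL^*|+\dist(u_k,\cZ)=O(k^{-\theta})\,.
\]
\end{theorem}

As in \citet{CS}, the exponent of Theorem~\ref{thm:main} deteriorates with the dimension. We can avoid this when the kinks of the loss are flat. Given finitely many linear forms, call \emph{cell} a maximal set on which each of them has a constant sign in $\{-,0,+\}$.

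\begin{assumption}\label{as:flat}
There are finitely many nonzero linear forms, each depending on a single group $w^i$ with $i\ge1$, with the following property. For every cell $\sigma$ there is a $C^2$ function $\cL_\sigma$ on $\Omega$ such that $\cL=\cL_\sigma$ on $\bar\sigma\cap\Omega$, and $g(u)-\nabla\cL_\sigma(u)$ is orthogonal to $\sigma$ for all $u\in\sigma\cap\cM$.
\end{assumption}

This covers a normalized ReLU layer of any width, without scale or shift parameters, followed by arbitrary smooth layers (Appendix~\ref{app:bn}).

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{as:inv} hold.
\begin{enumerate}[label=\roman*)]
\item If $D=\{\nabla\cL\}$ is locally Lipschitz, then for $T\ge2$,
\[
\E\Big[\mathbf 1_{\cE_{B,T}}\frac1T\sum_{k<T}\norm{\nabla\cL(u_k)}^2\Big]\le\frac{C\log T}{\sqrt T}\,,
\]
with an additional factor $\sqrt{\log T}$ if $a_i=1/2$ for some $i\ge1$.
\item Under Assumption~\ref{as:flat}, there is $b>0$ such that, almost surely on $\cE'$,
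\[
\frac1T\sum_{k<T}\stat(u_k)^2=O\big(\log^bT/\sqrt T\big)\,.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. The first point gives, for every momentum, the same dependence on $T$ as the stochastic theorem of \citet{ALL}, including the logarithms.

\section{Proof of Proposition~\ref{prop:chain}}\label{sec:chain}

Take the strata of Proposition~\ref{prop:strat} and let $n$ be their number. For $\varepsilon\le1$, set $\ell_j=\varepsilon^{2j+1}$ and $\delta_j=\varepsilon^{2j+2}$. Thus $\delta_{-1}=1$, $\ell_j=\varepsilon\delta_{j-1}$ and $\delta_j=\varepsilon\ell_j$. We prove the following claim by downward induction on $j$. The proposition is the case $j=0$.

\medskip
\emph{Claim.} If $\dist(x_k,X_{j-1})>\delta_{j-1}$ for all $k\in I$, then $I$ has a subdivision into at most $C_j(1+\len(I)/\ell_d)$ windows. It consists of single steps and of windows of length at most $\varepsilon$, and the errors of the latter sum to at most $C_j(\delta_j+\varepsilon\len(I))$.

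\medskip
The claim is vacuous for $j=d+1$, because $X_d=K$. Assume that it holds for $j+1$. In what follows, windows reduced to one index are discarded.

\emph{Cutting by length.} Starting from the left end of $I$, take the longest window of length at most $\ell_j$, then one single step, and repeat. Call these longest windows \emph{pieces}. A piece and the step following it have total length greater than $\ell_j$. Hence there are at most $1+\len(I)/\ell_j$ pieces.

\emph{Cutting by strata.} In a given piece, let $p$ be the first index such that $x_p$ is within $\delta_j$ of some stratum $X$ of dimension $j$. Let $q$ be the last index of the piece such that $x_q$ is within $\delta_j$ of this same stratum. Put $[p,q]$ in $\mathcal W$ and repeat from $q+1$. No stratum is used twice, so this produces at most $n$ windows. The other indices of the piece form at most $n+1$ runs, which are linked to these windows by at most $2n$ single steps. On each run we have $\dist(x_k,X_j)>\delta_j$, and we subdivide it by the induction hypothesis.

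\emph{Error on a window.} Let $[p,q]$ and $X$ be as above. Choose $y,y'\in X$ within $2\delta_j$ of $x_p$ and $x_q$, respectively. Then $\norm{y-y'}\le5\ell_j$, so $y$ and $y'$ are joined in $X$ by a path of length at most $C\ell_j$. Every point $z$ of this path is within $C'\ell_j=C'\varepsilon\delta_{j-1}$ of all the points $x_p,\dots,x_q$. If $\varepsilon\le1/(2C')$, it follows that $\min(1,\dist(z,X_{j-1}))\ge\delta_{j-1}/2$. Therefore, for $p\le k<q$ and $g\in D(x_k)$,
\[
\norm{P_zg-\nabla_Xf(z)}\le C\ell_j/\delta_{j-1}=C\varepsilon\,.
\]
Integrating along the path gives $|f(y')-f(y)-\ip{g}{y'-y}|\le C\varepsilon\ell_j=C\delta_j$. On $K$, the function $f$ is Lipschitz and $D$ is bounded. Replacing $y,y'$ by $x_p,x_q$ thus gives $\err([p,q])\le C\delta_j$.

\emph{Summation.} The runs have total length at most $\len(I)$. The sum of the errors is then at most
\[
\Big(1+\frac{\len(I)}{\ell_j}\Big)\big(nC\delta_j+(n+1)C_{j+1}\delta_{j+1}\big)+C_{j+1}\varepsilon\len(I)\,,
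\]
and the number of windows is at most
\[
\Big(1+\frac{\len(I)}{\ell_j}\Big)\big(3n+1+(n+1)C_{j+1}\big)+C_{j+1}\frac{\len(I)}{\ell_d}\,.
\]
Since $\delta_{j+1}\le\delta_j=\varepsilon\ell_j$ and $\ell_j\ge\ell_d$, the claim holds for $j$. \hfill$\blacksquare$

\appendix

\section{Proofs of Propositions~\ref{prop:norm} and~\ref{prop:euler}}\label{app:norm}

All estimates of this section are pathwise. They only use that $v_k$ is bounded while $u_k\in\cM_B$.

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
Fix $i\ge1$ and drop this index. By orthogonality, $\ip{w_0}{s_0}=0$ and
\[
\ip{w_k}{s_k}=\beta\ip{w_k}{s_{k-1}}=\beta\ip{w_{k-1}}{s_{k-1}}+\beta\norm{s_{k-1}}^2\,.
\]
Consequently,
\begin{equation}\label{eq:growth}
\rho_{k+1}^2-\rho_k^2=\norm{s_k}^2+2\sum_{j<k}\beta^{k-j}\norm{s_j}^2\,.
\end{equation}
Thus $\rho_k$ is nondecreasing and $\rho_k^2-\rho_0^2\asymp\sum_{j<k}\norm{s_j}^2$, where $\asymp$ means equality up to constant factors. Since $s_j-\beta s_{j-1}=-\gamma_jv_j/\rho_j$, the triangle inequality in $\ell^2$ gives
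\[
(1-\beta)^2\sum_{j<k}\norm{s_j}^2\le\sum_{j<k}\frac{\gamma_j^2\norm{v_j}^2}{\rho_j^2}\le4\sum_{j<k}\norm{s_j}^2\,.
\]
Hence $R_k:=\rho_0^2+\sum_{j<k}\gamma_j^2\norm{v_j}^2/\rho_j^2\asymp\rho_k^2$. The increments of $R_k$ are bounded, so $R_{k+1}\asymp R_k$ and $R_{k+1}^2-R_k^2\asymp\gamma_k^2\norm{v_k}^2$. Summing, we obtain
\begin{equation}\label{eq:rho}
\rho_k^4\asymp1+\sum_{j<k}\gamma_j^2\norm{v_j}^2\,.
\end{equation}
The right-hand side is at most $C\gamma_k^2(k+1)$ if $a_i<1/2$, and at most $C\gamma_k^2(k+1)\log(k+2)$ if $a_i=1/2$. This gives the lower bound on $\alpha^i_k$, which is immediate for $i=0$. It follows that $\Lambda(0,T)=\sum_i\log(\alpha_0^i/\alpha_T^i)\le C\log T$.

Every term in the definition of $\lambda_k$ is nonnegative. For $i\ge1$, Equation~\eqref{eq:growth} therefore yields
\[
\norm{u^i_{k+1}-u^i_k}^2\le\frac{4\norm{s_k}^2}{\rho_{k+1}^2}\le4\Big(1-\frac{\rho_k^2}{\rho_{k+1}^2}\Big)\le4\lambda_k\,.
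\]
For $i=0$, we use that $\sum_{j\le k}\beta^{k-j}(j+1)^{-a}\le C(k+1)^{-a}$ for $a\in[0,1]$, which follows from $(k+1)/(j+1)\le1+k-j$. It gives $\norm{s_k^0}^2\le C/(k+1)$, while $\lambda_k\ge\frac12\log\frac{k+2}{k+1}$.

On $\cE'$, Equation~\eqref{eq:rho} gives $\rho_k^4\ge c\gamma_k^2(k+1)$ with a random $c>0$, that is, $\alpha_k=O(k^{-1/2})$. Then $\norm{s_k}/\rho_k\le C\sum_{j\le k}\beta^{k-j}\alpha_j=O(k^{-1/2})$. By \eqref{eq:growth}, $\rho_{k+1}^2/\rho_k^2=1+O(1/k)$, and so $\lambda_k=O(1/k)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:euler}]
In each group, with $\rho_{-1}=\rho_0$,
\[
(1-\beta)\alpha_kv_k=-\frac{s_k-\beta s_{k-1}}{\rho_k}=-\Big(\frac{\rho_{k+1}}{\rho_k}u_{k+1}-u_k\Big)+\beta\Big(u_k-\frac{\rho_{k-1}}{\rho_k}u_{k-1}\Big)\,.
\]
The ratio $\rho_{k+1}/\rho_k$ is bounded by \eqref{eq:rho}, and its logarithm lies in $[0,\lambda_k]$. This proves \eqref{eq:onestep}.

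Now multiply \eqref{eq:onestep} by $A_qA_k^{-1}$ and sum over $p\le k<q$. The diagonal entries of this matrix lie in $[e^{-\Lambda},1]$. Replacing it by the identity on the right-hand side, and dropping the $O(\cdot)$ terms, costs at most $C\Lambda(1+\sum_{k=p}^{q-1}\norm{u_{k+1}-u_k})$. What remains telescopes to
\[
-(1-\beta)(u_q-u_p)-\beta(u_q-u_{q-1})+\beta(u_p-u_{p-1})\,.
\]
The last two terms are $O(\sqrt\Lambda)$ by Proposition~\ref{prop:norm}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Localization.} Let $\chi$ be a $C^2$ semialgebraic function with compact support in $\Omega$, equal to $1$ near $\cM_{B+1}$. Extend $f=\chi\cL$ and its conservative field $\chi D+\cL\nabla\chi$ by zero to $\R^d$. They are definable, and they coincide with $\cL$ and $D$ on $\cM_{B+1}$. Proposition~\ref{prop:chain} therefore applies to $\cL$ and $D$ along any sequence in $\cM_B$.

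\paragraph{Noise.} The vectors $(v_k-g_k)\mathbf 1[u_k\in\cM_B]$ are bounded martingale differences. By the Azuma--Hoeffding inequality and a union bound, there is an event $\cN_T$ of probability at least $1-T^{-2}$ such that, on $\cN_T\cap\cE_{B,T}$,
\begin{equation}\label{eq:noise}
\Big\lVert\sum_{k=p}^{q-1}(v_k-g_k)\Big\rVert\le C\sqrt{(q-p)\log T}\qquad\text{for all }p<q\le T\,.
\end{equation}
Since this holds for all windows at once, we may choose them as a function of the whole trajectory.

\begin{lemma}\label{lem:descent}
Let $\varepsilon=T^{-1/(4d+6)}$, with $T$ large enough. On $\cN_T\cap\cE_{B,T}$, for all $p<q\le T$,
\[
\cL(u_q)-\cL(u_p)\le-\frac{c}{\sqrt{T\log T}}\sum_{k=p}^{q-1}\stat(u_k)^2+C\varepsilon\Gamma\sqrt{\log T},\qquad
\Gamma:=1+\frac{q-p}{\sqrt T}+\sqrt T\,\Lambda(p,q)\,.
\]
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda(p,q)$, and let $\underline\alpha=c/\sqrt{T\log T}$ be the lower bound of Proposition~\ref{prop:norm}. By the same proposition and Cauchy--Schwarz, $\len([p,q])\le C\sqrt{(q-p)\Lambda}\le C\Gamma$. Apply Proposition~\ref{prop:chain} to $[p,q]$. Since $\varepsilon^{-(2d+1)}=\varepsilon^2\sqrt T\ge1$, we obtain $J\le C\varepsilon^2\sqrt T\,\Gamma$ windows, and the errors over $\mathcal W$ sum to at most $C\varepsilon\Gamma$.

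Consider one of the $J$ windows, $W=[p',q']$. Set $N=q'-p'$, $\Delta=u_{q'}-u_{p'}$ and $\Lambda_W=\Lambda(p',q')$. Let $\bar g$ and $\bar v$ be the averages of $g_k$ and $v_k$ over $p'\le k<q'$. Since $g_k\in D(u_k)$,
\[
\cL(u_{q'})-\cL(u_{p'})\le\ip{\bar v}{\Delta}+\ip{\bar g-\bar v}{\Delta}+\err(W)\,.
\]
If $W$ is a single step, then $\err(W)\le C\norm\Delta\le C\sqrt{\Lambda_W}$. In all cases $\len(W)\le C$, so \eqref{eq:window} gives
\[
\ip{\bar v}{\Delta}\le-\underline\alpha N\norm{\bar v}^2+C\big(\Lambda_W+\sqrt{\Lambda_W}\big)\,.
\]
By \eqref{eq:noise} and the bound $\norm\Delta\le C\sqrt{N\Lambda_W}$, we have $|\ip{\bar g-\bar v}{\Delta}|\le C\sqrt{\Lambda_W\log T}$. Finally, the points $u_{p'},\dots,u_{q'-1}$ are within $\varepsilon$ of each other. Each of them thus satisfies $\stat(u_k)\le\max(\varepsilon,\norm{\bar g})$. Using \eqref{eq:noise} again,
\[
N\norm{\bar v}^2\ge\frac N2\norm{\bar g}^2-C\log T\ge\frac12\sum_{k=p'}^{q'-1}\big(\stat(u_k)^2-\varepsilon^2\big)-C\log T\,.
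\]
We sum over the windows and use $\sum_W\Lambda_W\le2\Lambda$. This gives the announced negative term, with a remainder at most
\[
C\Big(\varepsilon\Gamma+\Lambda+\sqrt{J\Lambda\log T}+\underline\alpha J\log T+\underline\alpha(q-p)\varepsilon^2\Big)\,.
\]
We have $\Lambda\le\Gamma/\sqrt T\le\varepsilon\Gamma$, $J\Lambda\le C\varepsilon^2\Gamma^2$ and $q-p\le\sqrt T\,\Gamma$. Each of the five terms is therefore at most $C\varepsilon\Gamma\sqrt{\log T}$.
\end{proof}

Take $p=0$ and $q=T$ in Lemma~\ref{lem:descent}. Then $\Gamma\le C\sqrt T\log T$, and $\cL$ is bounded on $\cM_B$. Hence $\sum_{k<T}\stat(u_k)^2\le C\varepsilon T\log^2T$. Small values of $T$ are covered by increasing $C$. This is the first bound of Theorem~\ref{thm:main}. The second follows from \eqref{eq:loja} and Jensen's inequality. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:last}}\label{app:last}

Fix an integer $B$ and work on $\cE'\cap\bigcap_T\cE_{B,T}$. Constants may now be random. Almost surely, $\cN_T$ holds for all large $T$. Put $y_k=\cL(u_k)$, $k^+=k+\lfloor\sqrt k\rfloor$ and $\mu=1/(4d+7)$.

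Apply Lemma~\ref{lem:descent} with $T=2k$, $p=k$ and $q\le k^+$. By Proposition~\ref{prop:norm}, $\Gamma=O(1)$ and the steps are $O(k^{-1/2})$. As $\stat$ is $1$-Lipschitz, at least $c\sqrt k\stat(u_k)$ indices $j\in[k,k^+)$ satisfy $\stat(u_j)\ge\stat(u_k)/2$. Thus, for large $k$,
\begin{equation}\label{eq:rise}
\max_{k\le q\le k^+}y_q\le y_k+k^{-\mu},\qquad y_{k^+}\le y_k-\frac{c\stat(u_k)^3}{\sqrt{\log k}}+k^{-\mu}\,.
\end{equation}
The set $V=\cL(\cZ\cap\cM_B)$ is finite. Let $r_k=k^{-\mu\kappa/4}\ge k^{-\mu}$. If $\dist(y_k,V)\ge r_k$, then $\stat(u_k)\ge ck^{-\mu/4}$, by \eqref{eq:loja} and because $\cL$ is Lipschitz on $\cM_B$. Hence, for large $k$,
\begin{equation}\label{eq:drop}
\dist(y_k,V)\ge r_k\quad\Longrightarrow\quad y_{k^+}\le y_k-k^{-\mu}\,.
\end{equation}
We call $k,k^+,k^{++},\dots$ the \emph{chain} from $k$. It has at least $c\sqrt k$ elements in $[k,2k]$. As $\mu<1/2$ and $(y_k)$ is bounded, the premise of \eqref{eq:drop} fails for one of them when $k$ is large.

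\paragraph{Convergence of the loss.} Let $y\notin V$ with $y>\liminf y_k$. For large $k$, $y_k\le y$ implies $y_{k^+}\le y$. Indeed, this follows from \eqref{eq:rise} if $y_k\le y-r_k$, and from \eqref{eq:drop} otherwise. Following a chain and using \eqref{eq:rise} between its elements, we get $\limsup y_k\le y$. So $(y_k)$ has a limit $\cL^*$. It belongs to $V$, since the premise of \eqref{eq:drop} fails infinitely often.

\paragraph{Rates.} For large $k$, we have $\dist(y_k,V)=|y_k-\cL^*|$. If $y_k\le\cL^*-r_k$, then \eqref{eq:drop} applies along the whole chain from $k$, which contradicts convergence. Hence $y_k>\cL^*-r_k$.

For the upper bound, let $q$ be large and $k_0=\lfloor q/2\rfloor$. Some element $k\le q$ of the chain from $k_0$ satisfies $y_k<\cL^*+r_k$. By \eqref{eq:rise} and \eqref{eq:drop}, all later elements satisfy $y_k\le\cL^*+2r_{k_0}$. Thus $y_q\le\cL^*+3r_{k_0}$.

We have shown that $|y_k-\cL^*|=O(r_k)$. Equation~\eqref{eq:rise} now gives $\stat(u_k)^3=O(r_k\sqrt{\log k})$, and \eqref{eq:loja} concludes the proof. \hfill$\blacksquare$

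\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\subsection*{Smooth losses}

We may assume that $u_0\in\cM_B$. Let $T'$ be the minimum of $T$ and of the exit time of $(u_k)$ from $\cM_B$. Up to time $T'$, the iterates stay in $\cM_{B'}$ for a deterministic $B'$, so the estimates of Appendix~\ref{app:norm} apply. On $\cM_{B'}$ we have $|\cL(u')-\cL(u)-\ip{\nabla\cL(u)}{u'-u}|\le C\norm{u'-u}^2$. The scalar product of \eqref{eq:onestep} with $g_k=\nabla\cL(u_k)$ then gives
\[
(1-\beta)\ip{g_k}{A_kv_k}=-\big(\cL(u_{k+1})-\cL(u_k)\big)+\beta\big(\cL(u_k)-\cL(u_{k-1})\big)+O(\lambda_k+\lambda_{k-1})\,.
\]
The sum over $k<T'$ is at most $C\log T$. Since $A_k$, $g_k$ and the event $[k<T']$ are determined by $\xi_1,\dots,\xi_k$, we obtain $\E\sum_{k<T'}\ip{g_k}{A_kg_k}\le C\log T$. On $\cE_{B,T}$ we have $T'=T$, and the lower bound on $\alpha_k^i$ proves point i).

\subsection*{Flat kinks}

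Fix an integer $B$ and work on $\cE'\cap\bigcap_T\cE_{B,T}$. By a dyadic decomposition, it suffices to show that $\sum_{T\le k<2T}\stat(u_k)^2=\tO(\sqrt T)$. Here $\tO$ hides a fixed power of $\log T$ and a possibly random constant. Set $\delta=T^{-1/4}$. In this range of indices, Proposition~\ref{prop:norm} gives
\[
\norm{u_{k+1}-u_k}=O(\delta^2),\qquad\lambda_k=O(\delta^4),\qquad\alpha^i_k=O(\delta^2),\qquad1/\alpha_k^i=\tO(\delta^{-2})\,.
\]
With $\chi$ as in Appendix~\ref{app:main}, let $f=\chi\cL$ and $f_\sigma=\chi\cL_\sigma$. All points below lie in a fixed ball. We build a Lyapunov function by averaging $f$ over the projections on nearby kinks.

\paragraph{Weights on flats.} A \emph{flat} $F$ is an intersection of kernels of the forms in Assumption~\ref{as:flat}, the whole space included. It is a product of subspaces $F^i$, one for each group. Let $P_F$ be the orthogonal projection on $F$, and let $z_F=(P_Fx-x)/\delta$. For a large constant $M$, define a probability distribution on the flats by
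\[
\pi_F(x)\propto\prod_i\exp\Big(M^{\operatorname{codim}F^i}\log T-\tfrac12\norm{z_F^i}^2\Big)\,,
\]
and let $\mathbf E$ denote averaging under it. The factors $F^i$ are independent. Comparing with the whole space gives $\pi_F\le\min(1,T^Ce^{-\norm{z_F}^2/2})$, so every moment of $z_F$ is $\tO(1)$. We will use the following geometric fact.

\medskip
\emph{If $\pi_F(y)\ge T^{-2}$, $\norm{x-y}\le\delta$ and $\sigma$ is the cell of $x$, then $P_Fy\in\bar\sigma$ and $F\subset\operatorname{span}\sigma$.}

\medskip
To prove it, we may work in one group. Let $j$ be the codimension of $F$ and let $r=2\delta\sqrt{M^j\log T}$. Comparison with the whole space gives $\dist(y,F)\le r$. Suppose that a kernel $H\not\supset F$ is within $2r$ of $y$. Then $\dist(y,F\cap H)\le C_0r$, where $C_0$ only depends on the forms. For $M>2C_0^2+3$, this yields $\pi_{F\cap H}(y)/\pi_F(y)\ge T^{M-2C_0^2-1}>T^2$, which is impossible. Therefore $x$ and $P_Fy$ lie strictly on the same side of every kernel that does not contain $F$. This proves both assertions.

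\paragraph{Smoothing.} Let $S\varphi(x)=\mathbf E\,\varphi(P_Fx)$ and $Q(x)=\mathbf EP_F+\mathbf{Cov}(z_F)$. The matrix $Q(x)$ is positive semidefinite and block diagonal, with norm $\tO(1)$. Write
\[
\norm h_x^2=\ip{h}{Q(x)h}=\mathbf E\norm{P_Fh}^2+\mathbf{Var}\ip{z_F}{h}\,.
\]
We claim that, for a fixed $C^2$ function $\varphi$ and $\norm{y-x}=O(\delta^2)$,
\begin{align}
|\ip{\nabla S\varphi(x)-Q(x)\nabla\varphi(x)}{h}|&\le\tO(\delta)\norm h_x\,,\label{eq:S1}\\
|S\varphi(y)-S\varphi(x)-\ip{\nabla S\varphi(x)}{y-x}|&\le\tO\big(\delta^4+\delta^3\norm{\nabla\varphi(x)}_x\big)\,.\label{eq:S2}
\end{align}
Let $\tilde z_F=z_F-\mathbf Ez_F$. Then $\nabla\pi_F=\pi_F\tilde z_F/\delta$, and so
\[
\ip{\nabla S\varphi(x)}{h}=\mathbf E\ip{\nabla\varphi(P_Fx)}{P_Fh}+\delta^{-1}\mathbf E\big[\varphi(P_Fx)\ip{\tilde z_F}{h}\big]\,.
\]
We insert the expansions
\[
\nabla\varphi(P_Fx)=\nabla\varphi(x)+O(\delta\norm{z_F}),\qquad
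\varphi(P_Fx)=\varphi(x)+\delta\ip{\nabla\varphi(x)}{z_F}+O(\delta^2\norm{z_F}^2)\,.
\]
Cauchy--Schwarz then gives \eqref{eq:S1}. Next, for a unit vector $h$,
\[
\partial_h^2S\varphi(x)=O(1)+\frac2\delta\mathbf E\big[\ip{P_F\nabla\varphi(P_Fx)}{h}\ip{\tilde z_F}{h}\big]+\sum_F\partial_h^2\pi_F\cdot\big(\varphi(P_Fx)-S\varphi(x)\big)\,,
\]
where we used $\sum_F\partial^2_h\pi_F=0$. Moreover, $|\partial_h^2\pi_F|\le\pi_F\delta^{-2}\tO(1+\norm{z_F}^2)$. The same expansions give $\norm{\nabla^2S\varphi(x)}=\tO(1+\norm{\nabla\varphi(x)}_x/\delta)$. Finally, $\norm{z_F}=O(1/\delta)$. Along the segment $[x,y]$, each $\pi_F$ thus changes by a bounded factor, while $P_F\nabla\varphi$ and $\ip{z_F}{\nabla\varphi}$ change by $O(\delta)$. Hence $\norm{\nabla\varphi(x')}_{x'}=O(\norm{\nabla\varphi(x)}_x+\delta)$ on this segment, and \eqref{eq:S2} follows.

\paragraph{Descent.} Let $\sigma$ be the cell of $u_k$. Set $n_k=\nabla Sf_\sigma(u_k)=\tO(1)$ and $\zeta_k=\norm{g_k}_{u_k}$. By the geometric fact, $Sf=Sf_\sigma+O(T^{-2})$ at $u_{k-1}$, $u_k$ and $u_{k+1}$. By the same fact and Assumption~\ref{as:flat}, $g_k-\nabla f_\sigma(u_k)$ is orthogonal to $F$ and to $z_F$ whenever $\pi_F(u_k)\ge T^{-2}$. Its seminorm $\norm\cdot_{u_k}$ is therefore $O(T^{-1}/\delta)=O(\delta^3)$. Equations~\eqref{eq:onestep}, \eqref{eq:S2} and \eqref{eq:S1} now give
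\begin{align*}
(1-\beta)\ip{n_k}{A_kv_k}&=-\big(Sf(u_{k+1})-Sf(u_k)\big)+\beta\big(Sf(u_k)-Sf(u_{k-1})\big)+\tO(\delta^4+\delta^3\zeta_k)\,,\\
\ip{n_k}{A_kg_k}&\ge\zeta_k^2\min_i\alpha_k^i-\tO(\delta^3\zeta_k)\,.
\end{align*}
The second line uses that $Q$ is block diagonal and that $A_k$ is scalar on each block.

The coefficients $n_k$, $Q(u_k)$ and $A_k$ are determined by $\xi_1,\dots,\xi_k$. Apply the Azuma--Hoeffding inequality to the sums below, keeping only the terms with $u_k\in\cM_B$ and $\norm{A_k}\le\delta^2\log T$. For large $T$, no term is removed. By a union bound and the Borel--Cantelli lemma, almost surely and uniformly over $T\le p<q\le2T$,
\begin{equation}\label{eq:mart}
\Big|\sum_{k=p}^{q-1}\ip{n_k}{A_k(v_k-g_k)}\Big|+\Big\lVert\sum_{k=p}^{q-1}Q(u_k)A_k(v_k-g_k)\Big\rVert=\tO\big(\delta^2\sqrt{q-p}\big)\,.
\end{equation}
Let $Z=\sum_{T\le k<2T}\zeta_k^2$. Summing over $k$, and using that $Sf$ is bounded and $T\delta^4=1$, we get $\delta^2Z=\tO(1+\delta^3\sqrt{TZ})=\tO(1+\delta\sqrt Z)$. Hence $Z=\tO(\sqrt T)$.

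\paragraph{Stationarity.} Subdivide $[T,2T]$ into windows of between $\sqrt T$ and $2\sqrt T$ steps. For such a window $W$, sums and averages over $W$ exclude its right endpoint. Apply \eqref{eq:S1} and \eqref{eq:S2} to the coordinate functions. The map $\Pi(x)=\mathbf EP_Fx=x+\tO(\delta)$ then satisfies $\Pi(u_{k\pm1})-\Pi(u_k)=Q(u_k)(u_{k\pm1}-u_k)+\tO(\delta^3)$. We multiply \eqref{eq:onestep} by $Q(u_k)$ and sum. For $p<q$ in $W$, this gives
\[
u_q-u_p=-\sum_{k=p}^{q-1}Q(u_k)A_kv_k+\tO(\delta)\,.
\]
By \eqref{eq:mart} and the bound $\norm{Q(u_k)A_kg_k}=\tO(\delta^2\zeta_k)$, the iterates in $W$ have diameter $\tO(r_W)$, where $r_W=\delta+\delta^2\sum_W\zeta_k$. By \eqref{eq:window}, the average of $v_k$ over $W$ is $\tO(r_W)$. By \eqref{eq:noise} at time $2T$, so is the average of $g_k$. Thus $\stat(u_k)=\tO(r_W)$ on $W$, and Cauchy--Schwarz gives
\[
\sum_W\stat(u_k)^2=\tO\Big(1+\sum_W\zeta_k^2\Big)\,.
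\]
The sum over all windows is $\tO(\sqrt T+Z)=\tO(\sqrt T)$, which proves point ii). \hfill$\blacksquare$

\section{Batch-normalized ReLU networks}\label{app:bn}

Let $h_1,\dots,h_{n_b}$ be the inputs of a neuron on a mini-batch, with mean $\bar h$ and covariance $\Sigma$. Following \citet{ALL}, we fix $\epsilon>0$ and define its normalized pre-activations by
\[
\hat z_j=\frac{\ip{w^i}{h_j-\bar h}}{\sqrt{\ip{w^i}{\Sigma w^i}+\epsilon\norm{w^i}^2}}\,.
\]
They are multiplied by a scale, shifted and, in the hidden layers, passed through a ReLU. The group $w^0$ contains all scales and shifts. The loss is the cross-entropy, averaged over the mini-batches of a finite dataset, plus $\tau\norm{w^0}^2/2$ with $\tau\ge0$. The oracle is backpropagation with a fixed value $\mathrm{ReLU}'(0)\in[0,1]$.

\paragraph{Assumptions~\ref{as:inv}--\ref{as:def}.} Each $\hat z_j$ is smooth and is homogeneous of degree zero in $w^i$. Its gradient in $w^i$ is thus orthogonal to $w^i$ and homogeneous of degree $-1$, and its gradient in the inputs is homogeneous of degree zero. This gives the identities of Assumption~\ref{as:inv}. For each mini-batch, take the convex hull of the outputs of backpropagation when every occurrence of $\mathrm{ReLU}'(0)$ ranges over $[0,1]$. Let $D$ be the average of these fields. It is conservative by the calculus rules of Section~\ref{sec:prelim}. On a compact subset of $\Omega$, the exponential and the logarithm are only evaluated on compact subsets of their domains, which gives Assumption~\ref{as:def}.

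\paragraph{Assumption~\ref{as:flat}.} Suppose that the first layer outputs $\mathrm{ReLU}(\hat z_j)$ and that the later layers are smooth. Take the nonzero forms $\ip{w^i}{h_j-\bar h}$ of the first layer, over all mini-batches. Define $\cL_\sigma$ by replacing each ReLU with the identity if its form is positive on $\sigma$, and with zero otherwise. Then $\cL=\cL_\sigma$ on $\bar\sigma\cap\Omega$. For $u\in\sigma$, the vector $g(u)-\nabla\cL_\sigma(u)$ is a combination of the gradients of those $\hat z_j$ that vanish at $u$. Each of these is parallel to the gradient of a form that vanishes on $\sigma$, so it is orthogonal to $\sigma$.

\paragraph{Boundedness of $(w_k^0)$.} Let $\tau>0$. \citet{ALL} use weight decay to bound these parameters in the smooth case without momentum. We show that it also suffices here. Consider a recursion
\[
s_k=\beta s_{k-1}-\gamma^0_k\tau(x_k+b_k),\qquad x_{k+1}=x_k+s_k,\qquad\norm{b_k}\le b\,.
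\]
Set $y_k=x_k+\beta s_{k-1}/(1-\beta)$, $t_k=\norm{s_{k-1}}/(1-\beta)$ and $\mu_k=\gamma_k^0\tau/(1-\beta)$. Then $y_{k+1}=y_k-\mu_k(x_k+b_k)$ and $\norm{x_k-y_k}\le t_k$. From a deterministic index $k_0$ on, we have $4\mu_k\le1-\beta$, and
\[
\norm{y_{k+1}}\le(1-\mu_k)\norm{y_k}+\mu_k(t_k+b),\qquad t_{k+1}\le\beta t_k+\mu_k(\norm{y_k}+t_k+b)\,.
\]
For any $Y\ge b$, the region $\{\norm y\le2Y,\ t\le Y\}$ is therefore invariant after $k_0$. The first $k_0$ iterates are bounded by a deterministic constant, and hence so is $(x_k)$.

Now take for $x_k$ the scales and shifts of one layer. The vector $\hat z$ is bounded and has a bounded Jacobian in the inputs, uniformly in $w^i$. The ReLU and the cross-entropy have bounded derivatives. Hence $b_k$, which is $1/\tau$ times the backpropagated gradient of the cross-entropy, is bounded in terms of the scales of the later layers only. By induction from the last layer to the first, $(w_k^0)$ is bounded by a deterministic constant $B$. Thus $\cE_{B,T}$ holds for every $T$.

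\end{document}
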